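# The Price of Many Sources: Worst-Case Limits of Convex Knowledge Integration for Differential Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

KDiffNet (Sekhon, Wang and Qi, 2022) estimates the difference of two precision matrices by denoising a pilot estimate, using one norm for each source of prior knowledge. Its basic error bound is deterministic and requires the pilot error to lie in a dual-norm ball. We study how such a bound must deteriorate with the number $K$ of sources, for worst-case sources and worst-case noise in that ball. The squared error of KDiffNet loses a factor of order $K$ under any fixed tuning. Every 1-Lipschitz function of the pilot, including least squares with any convex penalty, loses at least $(1-o(1))\ln K/\ln\ln K$. If it also moves each group by at most $\alpha$ times the noise level, for fixed $\alpha\ge1$, the best factor has order exactly $K^{1/\lfloor\alpha^2\rfloor}$. A new family of norms attains this order, and attains $O(\log K)$ when $\alpha$ is unrestricted. For every Lipschitz constant above 1, a factor independent of $K$ is possible.

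## 1 INTRODUCTION

Scientists who compare a network under two conditions often have several descriptions of its structure. Genes are grouped by pathway and by cellular location, and brain regions by many different atlases. Each description suggests which edges change together, and the analyst rarely knows in advance which one is relevant.

Sekhon, Wang and Qi (2022), hereafter SWQ, give a general recipe for using such knowledge. They write the differential network as a sum of components, assign a norm to each source, and minimize the total norm near a pilot estimate. Their Theorem 2.1 bounds the error for one weight matrix and one node grouping. Their appendix extends the estimator to more sources without an error bound, and they note the lack of lower bounds for estimation with knowledge.

This paper asks whether that guarantee survives with many sources, either for their norm or for a better one. We keep their deterministic setting: the change is covered by known groups, and the pilot error is bounded on each group. The *price* of an estimator is the worst-case ratio of its squared error to the total squared noise bound of the covering groups. Our results are worst-case over systems of $K$ sources and concern fixed functions of the pilot. Proofs are in the appendix.

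- **A barrier for all convex penalties:** Every 1-Lipschitz estimator has price at least $(1-o(1))\ln K/\ln\ln K$. If it stays within a fixed number $\alpha\ge1$ of noise levels of the pilot on each group, its price is at least of order $K^{1/\lfloor\alpha^2\rfloor}$ (Theorem 1). For fixed $K$ and large samples, the hard inputs arise from Gaussian data and SWQ's own pilot (Theorem 6).
- **Matching norms:** Norms built from a Kraft-type inequality attain $K^{1/\lfloor\alpha^2\rfloor}$ for every fixed $\alpha\ge1$, and $O(\log K)$ with no restriction on $\alpha$ (Theorem 2).
- **Elementary estimators:** The price of KDiffNet has order $K$, and retuning cannot lower this order. No norm that depends only on the magnitudes of the entries gives an elementary estimator with bounded price (Theorem 4).
- **A sharp boundary:** Any Lipschitz constant above 1 permits a bounded price. With no restriction on the estimator, the optimal price is 4 (Proposition 5).

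## 2 METHOD: KRAFT NORMS AND THEIR OPTIMALITY

### 2.1 Basics: The Pilot and the Sources of Knowledge

Two Gaussian samples have precision matrices $\Omega_c$ and $\Omega_d$. The target is $\Delta^*=\Omega_d-\Omega_c$. SWQ start from the pilot of Wang, Sekhon and Qi (2018),
$$y=[T_v(\hat\Sigma_d)]^{-1}-[T_v(\hat\Sigma_c)]^{-1}, \tag{1}$$
where $T_v$ adds $v$ to the diagonal and soft-thresholds the other entries at $v$.

We treat symmetric matrices as vectors indexed by unordered pairs of nodes, called *entries*. They are scaled so that the Euclidean norm $\|\cdot\|$ is the Frobenius norm. For a set $S$ of entries, $\theta_S$ is $\theta$ with all other entries set to zero.

A *source* is a family of disjoint sets $g$ of entries, called *groups*, with weights $\epsilon_g>0$. There are two main kinds.

**(1) Edge sources.** The groups are single entries, and the weights encode SWQ's matrix $W_E$.

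**(2) Node sources.** Disjoint sets of nodes are given, and each yields the group of all pairs inside it.

A *system* $\mathcal G$ consists of the groups of at most $K$ sources, so each entry lies in at most $K$ groups. Entries in no group are known to be unchanged and are discarded. The multi-source kEV norm of SWQ and its dual are
$$\mathcal R(\theta)=\min\Big\{\sum_g\epsilon_g\|\theta^{(g)}\|:\ \sum_g\theta^{(g)}=\theta,\ \operatorname{supp}\theta^{(g)}\subseteq g\Big\},\qquad \mathcal R^*(u)=\max_g\frac{\|u_g\|}{\epsilon_g}.$$
The *elementary estimator* with norm $\mathcal N$ and radius $\lambda'>0$ (Yang, Lozano and Ravikumar, 2014) returns a solution of
$$\min_\theta\ \mathcal N(\theta)\quad\text{subject to}\quad \mathcal N^*(y-\theta)\le\lambda'. \tag{2}$$
KDiffNet takes $\mathcal N=\mathcal R$ and sets $\lambda'$ equal to the noise level $\lambda$. Our statements about (2) hold for every choice of minimizer.

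### 2.2 The Price of an Estimator

We use two conditions. The first is the condition on the pilot in SWQ's proof.

**(C-Noise):** $\mathcal R^*(y-\Delta^*)\le\lambda$.

**(C-Cover):** $\Delta^*$ vanishes outside $U_A=\bigcup_{g\in A}g$, for a nonempty $A\subseteq\mathcal G$.

Put $s(A)=\sum_{g\in A}\epsilon_g^2$. An estimator is a map $y\mapsto F(y)$, which may depend on $\mathcal G$, the weights and $\lambda$. Its **price** is the least $P$ such that
$$\|F(y)-\Delta^*\|^2\le P\lambda^2s(A)$$
whenever both conditions hold. For $s_E$ matrix entries of unit weight and $s_G$ groups of weight $\epsilon$, we have $s(A)=s_E+\epsilon^2s_G$. With these weights, SWQ's Theorem 2.1 asserts a constant price for two sources.

The **shrinkage** of $F$ is $\sup_y\mathcal R^*(y-F(y))/\lambda$. Under (C-Noise), shrinkage at most $\alpha$ guarantees error at most $(1+\alpha)\lambda\epsilon_g$ on every group, whatever $\Delta^*$ is. KDiffNet has shrinkage at most 1.

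We call $F$ **nonexpansive** if it is 1-Lipschitz. For every proper closed convex $f$, the proximal map
$$y\mapsto\arg\min_\theta\ \tfrac12\|y-\theta\|^2+f(\theta)$$
is nonexpansive (Moreau, 1965). So are averages and compositions of such maps. SWQ's closed-form edge-only and group-only estimators are examples. We treat (2) separately.

### 2.3 Combining Sources via a New Norm

The kEV norm can spread a signal over many overlapping groups at no extra cost, which lets in the noise of all of them. To limit this, we give each group several weights instead of one.

Fix an integer $J\ge1$ and put $q=\lceil K^{1/J}\rceil$. A *code* at an entry $e$ assigns a level $j(g)\in\{1,\dots,J\}$ to each group $g\ni e$, subject to the Kraft-type inequality
$$\sum_{g\ni e}q^{-j(g)}\le2.$$
The constant assignment $j\equiv J$ is always a code. For an array $x=(x_{g,j})\ge0$, define
$$\eta_e(x)=\min_{\text{codes at }e}\ \sum_{g\ni e}x_{g,j(g)},\qquad c(x)=\sum_g\epsilon_g^2\sum_{j=1}^Jx_{g,j}.$$
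The **Kraft norm** is
$$\mathcal N_J(\theta)=\frac12\inf_{x\ge0}\Big\{\sum_e\frac{\theta_e^2}{\eta_e(x)}+c(x)\Big\}, \tag{3}$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. For $J=1$ this is the variational form of $\mathcal R$ (Obozinski, Jacob and Vert, 2011). Let $F_J$ be the proximal map of $\lambda\mathcal N_J$.

### 2.4 Solving for the Estimator, and a Variation

Minimizing over $\theta$ first gives
$$F_J(y)_e=\frac{\eta_e(\hat x)}{1+\eta_e(\hat x)}\,y_e,\qquad \hat x\in\arg\min_{x\ge0}\Phi(x),\qquad \Phi(x)=\sum_e\frac{y_e^2}{1+\eta_e(x)}+\lambda^2c(x). \tag{4}$$
The function $\Phi$ is convex, continuous and coercive. Evaluating $\eta_e$ is a multiple-choice knapsack problem with integer capacity $2q^J$. For $J\le\lceil\log_2K\rceil$ this capacity is at most $4K^2$. Dynamic programming then gives $\Phi$ and a subgradient in polynomial time.

For comparison we use a **clipped garrote**, which need not be nonexpansive. With one weight per group and $x(e)=\sum_{g\ni e}x_g$, it is
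$$F_{\rm gar}(y)_e=\min\{1,\hat x(e)\}\,y_e,\qquad \hat x\in\arg\min_{x\ge0}\ \frac12\sum_ey_e^2\,(1-x(e))_+^2+\lambda^2\sum_g\epsilon_g^2x_g. \tag{5}$$

### 2.5 Analysis of Error Bounds

Our main lower bound uses a system $\mathcal T(L,b)$ of $b^{L-1}$ node sources with unit weights, constructed in Section 3.1.

**Theorem 1.** *Let $L,b\ge1$ be integers. On $\mathcal T(L,b)$, every nonexpansive $F$ satisfies*
$$\operatorname{price}(F)\ge\big(L^{-1/2}+b^{-1/2}\big)^{-2}. \tag{6}$$
*If $F$ also has shrinkage at most $\alpha<\sqrt L$, then*
$$\operatorname{price}(F)\ge\big(1-\alpha/\sqrt L\big)^2\,b. \tag{7}$$
*Both bounds hold already for changes supported in a single group.*

**Theorem 2.** *For every system of at most $K$ sources and every integer $J\ge1$, $\mathcal N_J$ is a norm. The estimator $F_J$ has shrinkage at most $\sqrt J$ and*
$$\operatorname{price}(F_J)\le(1+\sqrt J)^2+4J\lceil K^{1/J}\rceil.$$

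Let $\Pi(K,\alpha)=\sup_{\mathcal G}\inf_F\operatorname{price}(F)$. Here $\mathcal G$ ranges over systems of at most $K$ sources, and $F$ over nonexpansive estimators with shrinkage at most $\alpha$.

**Corollary 3.** *For $1\le\alpha<\infty$ and $J=\lfloor\alpha^2\rfloor$,*
$$\Big(1-\frac{\alpha}{\sqrt{J+1}}\Big)^2\lfloor K^{1/J}\rfloor\ \le\ \Pi(K,\alpha)\ \le\ 8J\lceil K^{1/J}\rceil.$$
*With unrestricted shrinkage, as $K\to\infty$,*
$$(1-o(1))\frac{\ln K}{\ln\ln K}\ \le\ \Pi(K,\infty)\ \le\ 12\lceil\log_2K\rceil.$$
*The same bounds hold if $F$ ranges only over proximal maps of norms.*

The optimal exponent is therefore a step function. The price has order $K$ for $1\le\alpha<\sqrt2$, order $\sqrt K$ for $\sqrt2\le\alpha<\sqrt3$, and so on.

Next we turn to program (2). A norm is *absolute* if it depends only on the magnitudes of the entries. Weighted $\ell_1$ norms, group norms, and their sums and superpositions are all absolute.

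**Theorem 4.**

*(a) On every system of at most $K$ sources, KDiffNet has price at most $8K+10$.*

*(b) For each $K\ge2$ there is a system of one edge source and $K-1$ node sources on which its price is at least $(K-1)/4$. This remains true if the weights and radius in its program are replaced by arbitrary fixed positive numbers.*

*(c) On $\mathcal T(16b^3,b)$, every elementary estimator with an absolute norm has price at least $b/4$. In terms of the number of sources, this is of order $(\log K/\log\log K)^{1/3}$.*

For $K=2$ and unit edge weights, part (a) recovers SWQ's bound up to a constant. Unlike their proof, ours does not use decomposability, which $\mathcal R$ can lack. For example, if two entries of weight 1 form a group of weight 1.2, then $\mathcal R(1,1)\le1.2\sqrt2<\mathcal R(1,0)+\mathcal R(0,1)$.

The last statement shows that the restriction in Theorem 1 is needed.

**Proposition 5.**

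*(a) For every system and every $\delta>0$, some $(1+\delta)$-Lipschitz estimator has price at most $36(1+1/\delta)^2$.*

*(b) For every system, under (C-Noise) alone,*
$$\|F_{\rm gar}(y)-\Delta^*\|^2\le\min_{A\subseteq\mathcal G}\big\{\|\Delta^*_{U_A^c}\|^2+4\lambda^2s(A)\big\}.$$
*No price below 4 is achievable on all systems.*

### 2.6 Connecting to Earlier Studies

Bounded deterministic noise is a classical model for thresholding (Donoho, 1995). For differential networks without prior knowledge, Zhao, Ma and Kolar (2024) give minimax rates.

The norm $\mathcal R$ is the latent group norm studied by Obozinski, Jacob and Vert (2011). Percival (2012) bounds its error in terms of the overlap and the groups of a norm-minimizing decomposition. Rao, Recht and Nowak (2011) give Gaussian measurement bounds in terms of active groups. Our benchmark is instead the cheapest cover of the support. Projection onto signals with small covers is NP-hard (Baldassarre et al., 2016), and Jain, Rao and Dhillon (2016) use greedy projections at a logarithmic cost.

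Among lower bounds, Oymak et al. (2015) and Kliesch, Szarek and Jung (2019) treat combinations of given norms for simultaneously structured signals. Celentano and Montanari (2022) prove barriers for convex penalties in proportional asymptotics with Gaussian designs. We know of no published lower bound for overlapping groups that covers all convex penalties, and no earlier form of Corollary 3.

Several ingredients are borrowed. Quadratic variational norms such as (3) follow Micchelli, Morales and Pontil (2013); the minimum over codes is our addition. The layer-by-layer adversary resembles those for online set cover (Alon et al., 2009). Estimator (5) adapts the garrote of Breiman (1995) and Yuan and Lin (2006). Its analysis uses the identity behind Q-aggregation (Dai, Rigollet and Zhang, 2012).

## 3 EXAMPLES

### 3.1 Example 1: Layered Sources

Take disjoint *cells* $V_{\ell,j}$ of at least two nodes each, for layers $\ell=1,\dots,L$ and $j\in\mathbb Z_b$. Each $a\in\mathbb Z_b^L$ defines the node set $\bigcup_\ell V_{\ell,a_\ell}$, and hence a group, which gets weight 1. The $b$ node sets indexed by $a+t(1,\dots,1)$, $t\in\mathbb Z_b$, are disjoint. The groups therefore form $b^{L-1}$ node sources. This system is $\mathcal T(L,b)$.

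Let the *block* $B_{\ell,j}$ be the set of pairs inside $V_{\ell,j}$. A group contains one block from each layer and misses the others. Thus (C-Noise) allows noise of size $\lambda$ on every block of any one layer.

An accurate estimator must remove most of this noise. If it is nonexpansive, it must then also shrink a true signal placed on one of these blocks. With widely separated signal sizes, the shrinkage from all $L$ layers accumulates in one group.

### 3.2 Example 2: Sources That Defeat Every Tuning

Let $k=K-1$. A *component* has a cell $V_I$ of $k+1$ nodes for every nonempty $I\subseteq\{1,\dots,k\}$. Its group $g_i$ consists of the pairs inside $\bigcup_{I\ni i}V_I$. The block $B_I$ of pairs inside $V_I$ lies in $g_i$ if $i\in I$ and misses $g_i$ otherwise.

Take $k$ disjoint components, and let source $i$ consist of the $k$ copies of $g_i$. Add an edge source containing every entry, and set all $\epsilon_g=1$. This is the system in Theorem 4(b).

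### 3.3 Example 3: Gaussian Samples

The noise of the pilot (1) depends on the unknown baseline network. By varying that network, we can produce the noise patterns of Example 1 from data.

**Theorem 6.** *Fix $L$, $b$, $\beta\in(0,1)$, and $P>0$ smaller than the right side of (6). There are a cell size for $\mathcal T(L,b)$ and constants $C_0,a_0,\kappa>0$ with the following property.*

*Take $n$ mean-zero Gaussian observations per condition, with $p>n$ and $\log p=o(n)$. Use the pilot (1) with $v=a\sqrt{\log p/n}$ for a fixed $a\ge a_0$, and put $\lambda=C_0/\sqrt n$. For all large $n$ and every nonexpansive $F$, there are $\Omega_c,\Omega_d$ such that:*

1. *both are block diagonal with blocks of size at most two, and have eigenvalues in $[\kappa/4,2]$;*
2. *$\Delta^*$ is supported in one group;*
3. *with probability at least $1-\beta$, (C-Noise) holds and $\|F(y)-\Delta^*\|^2>P\lambda^2$.*

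*The same holds with (7) in place of (6), for $F$ of shrinkage at most a fixed $\alpha<\sqrt L$.*

These models satisfy SWQ's covariance sparsity and operator norm conditions. On the same event, the clipped garrote has squared error at most $4\lambda^2$.

## 4 CONCLUSIONS

Under dual-norm noise, superposing $K$ sources costs a factor of order $K$ in the worst case. A better convex penalty reduces this to $O(\log K)$, but none makes it bounded. For each fixed shrinkage, we have found the exact order of the cost.

A factor $\log\log K$ remains open when shrinkage is unrestricted, and we do not know whether Theorem 4(c) is tight. Our lower bounds do not cover independent noise of a common known variance, or penalties reweighted using the data.

# Appendix

In Sections A–D we take $\lambda=1$, replacing $F$ by $F(\lambda\,\cdot)/\lambda$. In upper bounds we write $z=y-\Delta^*$, $U=U_A$ and $s=s(A)$.

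## A PROOF OF THE LOWER BOUND

In $\mathcal T(L,b)$, call $\theta$ an *$\ell$-signal* if it is supported on $B_{1,a_1}\cup\dots\cup B_{\ell,a_\ell}$ for some $a$. The only 0-signal is zero. Every $\ell$-signal is supported in one group.

**Lemma A.1.** *Given $L$, $P\ge0$ and $D,\tau,\gamma>0$, there is $M<\infty$, depending only on these numbers, with the following property. Let $F$ be nonexpansive and let $\mathcal D$ be a coordinate subspace. Suppose that for each $0\le\ell\le L$ and each $\ell$-signal $\theta\in\mathcal D$ with $\|\theta\|\le M$, there is $z=z(\ell,\theta)\in\mathcal D$ with*
$$\|z\|\le D,\qquad\|F(\theta+z)-\theta\|^2\le P,\qquad \min_j\|z_{B_{\ell+1,j}}\|\ge\tau\ \text{ if }\ell<L.$$
*Then for some such $L$-signal $\theta$ and some group $g$, the point $y=\theta+z(L,\theta)$ satisfies*
$$\|(y-F(y))_g\|\ge\sqrt L\,\big(\tau-\sqrt{P/b}-\gamma\big).$$

*Proof.* Put
$$t=\max\{2,\ 4(D+\sqrt P)(1+D)/\gamma\},\qquad t_\ell=t^{L+1-\ell},\qquad M=2t^L.$$
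We construct $\theta_0=0,\theta_1,\dots,\theta_L$. Given $\theta_\ell$, write
$$z_\ell=z(\ell,\theta_\ell),\qquad y_\ell=\theta_\ell+z_\ell,\qquad h_\ell=F(y_\ell)-\theta_\ell,\qquad r_\ell=y_\ell-F(y_\ell).$$
Then $r_\ell=z_\ell-h_\ell$, so $\|r_\ell\|\le D+\sqrt P$.

Given $\theta_{\ell-1}$, choose a block of layer $\ell$ on which $h_{\ell-1}$ has squared norm at most $P/b$. Let $\nu_\ell$ be the restriction of $z_{\ell-1}$ to this block, normalized to unit length. Then
$$\langle r_{\ell-1},\nu_\ell\rangle\ge\tau-\sqrt{P/b}. \tag{8}$$
Set $\theta_\ell=\theta_{\ell-1}+t_\ell\nu_\ell$. This is an $\ell$-signal in $\mathcal D$ of norm at most $M$.

Since $F$ is nonexpansive, Cauchy–Schwarz gives
$$\langle r_L-r_{\ell-1},\,y_L-y_{\ell-1}\rangle\ge0.$$
We have $y_L-y_{\ell-1}=t_\ell\nu_\ell+w$, where
$$\|w\|\le\sum_{k>\ell}t_k+2D\le2(1+D)\,t_\ell/t.$$
Dividing by $t_\ell$ yields
$$\langle r_L-r_{\ell-1},\nu_\ell\rangle\ge-4(D+\sqrt P)(1+D)/t\ge-\gamma.$$
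With (8), this gives $\langle r_L,\nu_\ell\rangle\ge\tau-\sqrt{P/b}-\gamma$ for every $\ell$. The $\nu_\ell$ are orthonormal and supported in one group, so the claim follows. ∎

**Proof of Theorem 1.** Suppose $P=\operatorname{price}(F)$ is finite. For $\ell<L$, let $z(\ell,\theta)$ equal 1 on one entry of each block of layer $\ell+1$, and 0 elsewhere. Let $z(L,\theta)=0$. These vectors satisfy (C-Noise). Hence Lemma A.1 applies to the whole space with $\tau=1$ and $D=\sqrt b$.

At the resulting point $y=\theta$ we have $\|y-F(y)\|\le\sqrt P$. Letting $\gamma\to0$ gives
$$\sqrt P\ge\sqrt L\,\big(1-\sqrt{P/b}\big),$$
which is (6). If the shrinkage is at most $\alpha$, the left side can be replaced by $\alpha$. This gives (7). ∎

## B PROOFS ABOUT THE KRAFT NORM

The key property is that the weights can be trimmed with a bounded loss of coverage and a guaranteed saving.

**Lemma B.1.** *Let $a_j=2q^{1-j}$. For $x\ge0$, put $x^-_{g,j}=(x_{g,j}-a_j)_+$ and $d_g=\sum_j\min\{x_{g,j},a_j\}$. For every entry $e$,*
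$$\eta_e(x^-)\ge\eta_e(x)-4q,\qquad\sum_{g\ni e}d_g\ge\min\{\eta_e(x),2\}.$$

*Proof.* Every code satisfies $\sum_{g\ni e}a_{j(g)}\le4q$, which gives the first inequality.

For the second, assume $\sum_{g\ni e}d_g<2$. For each $g\ni e$ we then have $d_g<a_1$. Let $j(g)$ be the largest $j\le J$ with $a_j>d_g$. Since
$$\min\{x_{g,j(g)},a_{j(g)}\}\le d_g<a_{j(g)},$$
we get $x_{g,j(g)}\le d_g$.

If $j(g)<J$, then $q^{-j(g)}=a_{j(g)+1}/2\le d_g/2$. If $j(g)=J$, then $q^{-j(g)}\le1/K$. At most $K$ groups contain $e$, so $\sum_{g\ni e}q^{-j(g)}\le2$. Thus $j$ is a code, and $\eta_e(x)\le\sum_{g\ni e}d_g$. ∎

**Proof of Theorem 2.** *Norm property.* Each $\eta_e$ is concave and positively homogeneous. The function $\theta^2/\eta$ is jointly convex and nonincreasing in $\eta$. So the expression in (3) is jointly convex and positively homogeneous in $(\theta,x)$. Its infimum over $x$ is finite and even in $\theta$, hence a seminorm. Since $\eta_e(x)\le c(x)/\min_g\epsilon_g^2$, we also have $\mathcal N_J(\theta)\ge\|\theta\|\min_g\epsilon_g$.

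*Shrinkage.* Let $x$ minimize $\Phi$, and write $\eta_e=\eta_e(x)$. Adding $\delta>0$ to all of $x_{g,1},\dots,x_{g,J}$ raises $\eta_e$ by exactly $\delta$ for $e\in g$ and leaves the other $\eta_e$ unchanged. The derivative of $\Phi$ in this direction is nonnegative, so
$$\|(y-F_J(y))_g\|^2=\sum_{e\in g}\frac{y_e^2}{(1+\eta_e)^2}\le J\epsilon_g^2.$$

*Error on $U$.* By the last bound and (C-Noise), the error on a group $g$ has norm at most $(1+\sqrt J)\epsilon_g$. The squared error on $U$ is therefore at most $(1+\sqrt J)^2s$.

*Error off $U$.* Put $t_e=\eta_e/(1+\eta_e)$. Off $U$ we have $y=z$, so the squared error there is $\sum_{e\notin U}z_e^2t_e^2$.

Obtain $x'$ from $x^-$ by adding $4q$ to all $J$ weights of each group in $A$. By Lemma B.1, $\eta_e(x')\ge\eta_e$ on $U$. Also $\eta_e(x')\ge0$ everywhere, and
$$c(x')=c(x)-\sum_g\epsilon_g^2d_g+4qJs.$$
The inequality $\Phi(x)\le\Phi(x')$ now gives
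$$\sum_g\epsilon_g^2d_g\le4qJs+\sum_{e\notin U}z_e^2t_e.$$
On the other hand, (C-Noise) and Lemma B.1 give
$$\sum_g\epsilon_g^2d_g\ge\sum_ez_e^2\sum_{g\ni e}d_g\ge\sum_{e\notin U}z_e^2\min\{\eta_e,2\}\ge\sum_{e\notin U}z_e^2(t_e+t_e^2).$$
The last step uses $\eta_e=t_e/(1-t_e)$ and $0\le t_e<1$. Comparing the two displays yields $\sum_{e\notin U}z_e^2t_e^2\le4qJs$. ∎

**Proof of Corollary 3.** For the first lower bound, use (7) with $L=J+1$ and $b=\lfloor K^{1/J}\rfloor$.

For the second, use (6) with $b=\lceil\ln K\rceil$ and $L=1+\lfloor\ln K/\ln b\rfloor$. Then $b^{L-1}\le K$, $L\sim\ln K/\ln\ln K$ and $L/b\to0$.

The upper bounds follow from Theorem 2 and $(1+\sqrt J)^2\le4J$. For unrestricted shrinkage take $J=\lceil\log_2K\rceil$, so that $q=2$. ∎

## C PROOFS ABOUT ELEMENTARY ESTIMATORS

**Proof of Theorem 4(a).** Let $\hat\Delta$ be the estimate and $h=\hat\Delta-\Delta^*$. Since $\Delta^*$ is feasible, $\mathcal R(\hat\Delta)\le\mathcal R(\Delta^*)$ and $\mathcal R^*(h)\le2$.

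Choose $u$ with $\mathcal R^*(u)\le1$ and $\langle u,\Delta^*\rangle=\mathcal R(\Delta^*)$. We may set $u$ to zero off $U$, and then $\|u\|^2\le s$. Call $g$ *heavy* if $\|u_g\|^2>\epsilon_g^2/2$. The heavy groups satisfy $\sum\epsilon_g^2\le2K\|u\|^2\le2Ks$. If $H$ is the union of $U$ and the heavy groups, then
$$\|h_H\|^2\le4(2K+1)s.$$

Put $u'=u+h_{H^c}/\sqrt8$. On heavy groups $u'$ equals $u$. On other groups $\|u'_g\|^2\le\epsilon_g^2/2+4\epsilon_g^2/8$. Thus $\mathcal R^*(u')\le1$, and
$$\mathcal R(\Delta^*)\ge\mathcal R(\hat\Delta)\ge\langle u',\Delta^*+h\rangle=\mathcal R(\Delta^*)+\langle u,h\rangle+\|h_{H^c}\|^2/\sqrt8.$$
Since $|\langle u,h\rangle|\le\|u\|\|h_U\|\le2s$, we get $\|h_{H^c}\|^2\le6s$. Adding the two bounds proves (a). ∎

For the lower bounds, let $C=\{u:\mathcal N^*(u)\le\lambda'\}$. Program (2) minimizes $\max_{u\in C}\langle u,\theta\rangle$ subject to $y-\theta\in C$. In particular, it returns zero when $y\in C$.

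**Lemma C.1.** *Fix vectors $\psi,z$, and let $\hat\theta_t$ solve (2) at $y=t\psi+z$. Along some sequence $t\to\infty$, the error $\hat\theta_t-t\psi$ tends to $z-r$, where $r\in C$ and, for some $\bar u\in C$:*

1. *$\bar u$ maximizes $\langle\cdot,\psi\rangle$ over $C$;*
2. *$r$ maximizes $\langle\bar u,\cdot\rangle$ over $C$.*

*If $\mathcal N$ is absolute, then also $\bar u_er_e=0$ whenever $\psi_e=z_e=0$.*

*Proof.* Let $r_t=y-\hat\theta_t\in C$. By the optimality condition for (2), some $u_t\in C$ maximizes $\langle\cdot,\hat\theta_t\rangle$ over $C$, while $r_t$ maximizes $\langle u_t,\cdot\rangle$ over $C$. Since $C$ is compact, $\hat\theta_t/t\to\psi$. Take a convergent subsequence of $(u_t,r_t)$.

If $\mathcal N$ is absolute, $C$ is invariant under sign changes of coordinates. The two maximizing properties then force $u_{t,e}\hat\theta_{t,e}\ge0$ and $u_{t,e}r_{t,e}\ge0$. When $y_e=0$ these numbers sum to zero, so both vanish. ∎

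**Proof of Theorem 4(b).** Use the system of Section 3.2. Absorb the radius into the retuned weights, so that $C=\{u:\|u_g\|\le w_g\text{ for all }g\}$. Write $w_e$ for the weights of single entries. Each signal below is supported in one group.

*Case 1: every component has an entry $e$ in one of its blocks with $w_e<1/2$.* Take $\Delta^*=0$ and put unit noise on one such entry per component. Then (C-Noise) holds. The estimate is at least $1/2$ on each of these entries, so the squared error is at least $k/4$.

Otherwise, fix a component in which all block entries have $w_e\ge1/2$. Label its groups so that their weights satisfy $w_1\le\dots\le w_k$. Each block has at least $k$ entries. It therefore supports a vector with entries in $[0,1/2]$ and any prescribed norm up to $\sqrt k/2$.

*Case 2: $w_k\ge\sqrt k/2$.* Let $y=\Delta^*$ be such a vector on $B_{\{k\}}$, of norm $\sqrt k/2$. Then $y\in C$, so the estimate is zero and the squared error is $k/4$.

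*Case 3: $w_k<\sqrt k/2$.* Put $w_0=0$. On each $B_{\{i,\dots,k\}}$ place such a vector of squared norm $w_i^2-w_{i-1}^2$, and let $u$ be their sum. Then $u\in C$, $u$ is supported in $g_k$, and $\|u_{g_i}\|=w_i$ for all $i$.

Apply Lemma C.1 with $\psi=\sum_iu_{g_i}$. Let $z$ equal $-1$ on one entry of each $B_{\{i\}}$ and 0 elsewhere, so that (C-Noise) holds. We have
$$\langle\bar u,\psi\rangle=\sum_i\langle\bar u_{g_i},u_{g_i}\rangle\le\sum_iw_i^2=\langle u,\psi\rangle.$$
Equality must hold, so $\bar u=u$ on $G=\bigcup_ig_i$.

No group meets both $G$ and its complement, so $C$ is a product over these two sets. Hence $r$ maximizes $\langle u,\cdot\rangle$ over $C$, which forces $r_{g_k}=u$. This exhausts every constraint $\|r_{g_i}\|\le w_i$, so $r_G=u$. Since $u\ge0$, the limiting squared error is at least $\|z-u\|^2\ge k$. ∎

**Proof of Theorem 4(c).** Let $L=16b^3$, and suppose the price is $P<b/4$. Select one entry from each block. For a set $S$ consisting of one selected entry from each of the first $\ell$ layers, define
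$$\Gamma(S)=\max_{u\in C}\|u_S\|^2.$$
Since the norm is absolute, $u\in C$ implies $u_S\in C$. The input $y=\Delta^*=u_S$ is mapped to zero, so $\Gamma(S)\le P$.

Let $\ell<L$. We show that some entry of the next layer increases $\Gamma$ by at least $1/(64b^2)$. Choose $\psi\in C$ supported on $S$ with $\|\psi\|^2=\Gamma(S)$. Let $Z$ be the set of $b$ selected entries of layer $\ell+1$, and let $z$ be its indicator. Apply Lemma C.1, and put $\mu=\|\bar u_Z\|$ and $\rho=\|r_Z\|$.

The price bound gives $\|z-r\|^2\le P$, so $\rho\ge\sqrt b/2$. Next, $\langle\bar u_S,\psi\rangle\ge\|\psi\|^2$ and $\|\bar u_S\|\le\|\psi\|$, so $\bar u_S=\psi$. Because $\bar u_er_e=0$ off $S\cup Z$,
$$\langle\psi,r_S\rangle+\mu\rho\ge\langle\bar u,r\rangle\ge\langle\bar u,\psi\rangle=\Gamma(S).$$
Hence
$$\|r_S\|^2\ge2\langle\psi,r_S\rangle-\|\psi\|^2\ge\Gamma(S)-2\mu\rho.$$
Using $\bar u$ and $r$ as candidates in the definition of $\Gamma$, we obtain
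$$\max_{e\in Z}\Gamma(S\cup\{e\})-\Gamma(S)\ge\max\Big\{\frac{\mu^2}{b},\ \frac{\rho^2}{b}-2\mu\rho\Big\}.$$
If $\mu\ge\rho/(4b)$, the first term is at least $1/(64b^2)$. Otherwise the second is at least $\rho^2/(2b)\ge1/8$.

Starting from $S=\emptyset$ and taking $L$ steps gives $\Gamma(S)\ge L/(64b^2)=b/4>P$, a contradiction. ∎

## D PROOF OF PROPOSITION 5

**(a)** Call $(y,\theta,A)$ *admissible* if it satisfies (C-Noise) and (C-Cover) with $\Delta^*=\theta$. For two admissible triples, restricting to $U_A\cup U_{A'}$ gives
$$\|\theta-\theta'\|\le\|y-y'\|+2\sqrt{s(A)+s(A')}\le\|y-y'\|+3\sqrt{\max\{s(A),s(A')\}}. \tag{9}$$
Every $y$ has an admissible triple, namely $(y,y,\mathcal G)$. Choose one with the least $s(A)$, and denote its signal and cost by $\theta(y)$ and $s(y)$.

Process the finitely many values of $s(y)$ in increasing order. At the value $s'$, select a maximal set of points with $s(y)=s'$ that are at distance at least $3\sqrt{s'}/\delta$ from each other and from all points selected earlier. By (9), the map $y\mapsto\theta(y)$ is $(1+\delta)$-Lipschitz on the selected points.

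Kirszbraun's theorem (1934) states that a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Let $F$ be such an extension.

Let $(y,\Delta^*,A)$ be admissible. By maximality, some selected $y'$ has $s(y')\le s$ and $\|y-y'\|\le3\sqrt s/\delta$. By (9),
$$\|F(y)-\Delta^*\|\le\|F(y)-F(y')\|+\|\theta(y')-\Delta^*\|\le(2+\delta)\|y-y'\|+3\sqrt s\le6(1+1/\delta)\sqrt s.$$

**(b)** Put $t_e=\min\{1,\hat x(e)\}$. The optimality conditions for (5) are
$$\sum_{e\in g}(1-t_e)y_e^2\le\epsilon_g^2,\quad\text{with equality if }\hat x_g>0. \tag{10}$$
Multiply by $\hat x_g$ and sum over $g$. Since $(1-t_e)\hat x(e)=(1-t_e)t_e$, (C-Noise) gives
$$\sum_et_e(1-t_e)y_e^2=\sum_g\epsilon_g^2\hat x_g\ge\sum_et_ez_e^2.$$
Now sum the identity
$$(t_ey_e-\Delta^*_e)^2=t_ez_e^2+(1-t_e)(\Delta_e^*)^2-t_e(1-t_e)y_e^2$$
to obtain
$$\|F_{\rm gar}(y)-\Delta^*\|^2\le\sum_e(1-t_e)(\Delta_e^*)^2.$$
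By (10), (C-Noise) and the triangle inequality, the part of this sum over any group $g$ is at most $4\epsilon_g^2$. The part outside $U$ is at most $\|\Delta^*_{U^c}\|^2$. This proves the bound.

For optimality, take $N$ single-entry groups of weight 1 and $y=(1,\dots,1)$. This input is admissible when $\Delta^*$ is twice any coordinate vector. Every output has average squared distance at least $4(1-1/N)$ from these $N$ signals. Let $N\to\infty$. ∎

## E PROOF OF THEOREM 6

By the assumption on $P$, we can choose $\gamma\in(0,1/4)$ with
$$\sqrt P+\gamma<\sqrt L\,\big(1-4\gamma-\sqrt{P/b}\big). \tag{11}$$
For the version with shrinkage, replace the left side by $\alpha$. Let $M$ be given by Lemma A.1 with $\tau=1-3\gamma$ and $D=\sqrt b+1$.

*The models.* Let each cell consist of $m$ disjoint node pairs. Let $\mathcal D$ be the space of matrices that are block diagonal along these pairs. Put
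$$\Omega_0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
For each $0\le\ell\le L$ and each $\ell$-signal $\theta\in\mathcal D$ with $\|\theta\|\le M$, define a model as follows. The matrix $\Omega_c$ has block $\omega\Omega_0$ on each pair, with $\omega=1$ in layer $\ell+1$ and $\omega=\kappa\le1$ in the other layers. Nodes outside the cells are isolated and have unit variance. Set $\Omega_d=\Omega_c+\lambda\theta$. Once $\lambda M\le\kappa/4$, properties 1 and 2 hold.

*The pilot noise.* The standard Gaussian bound (Ravikumar et al., 2011, Lemma 1, with a union bound) gives
$$\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le C_1\max_i\Sigma_{ii}\sqrt{\log p/n}$$
with probability tending to one, for an absolute constant $C_1$. Take $a_0=4C_1/\kappa$. On this event, $T_v$ removes all off-diagonal entries outside the pairs. Within a pair the covariance is negative and bounded away from zero, so for large $n$, $T_v$ adds $v\mathbf 1\mathbf 1^\top$ to the sample block.

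Let $\hat\Omega_c,\hat\Omega_d$ be the inverses of the two sample blocks of one pair. The pilot on this pair is
$$\phi_v(\hat\Omega_d)-\phi_v(\hat\Omega_c),\qquad\phi_v(X)=(X^{-1}+v\mathbf 1\mathbf 1^\top)^{-1}.$$
As $v\to0$, the derivative of $\phi_v$ tends to the identity uniformly near $\omega\Omega_0$. Also $\hat\Omega_d-\hat\Omega_c=O_P(n^{-1/2})$. The pilot block therefore equals $\hat\Omega_d-\hat\Omega_c+o_P(n^{-1/2})$.

By the central limit theorem and the delta method, the $2\times2$ blocks of $\sqrt n\,(y-\Delta^*)$ converge jointly to independent matrices distributed as $\omega\xi$. Here $\xi$ is a nonzero centered Gaussian matrix whose law depends only on $\Omega_0$. For each $\ell$, this convergence holds along every sequence of allowed $\theta$.

Put $\sigma^2=\mathbb E\|\xi\|^2$, $C_0=\sigma\sqrt m/(1-2\gamma)$ and $z=(y-\Delta^*)/\lambda$. Let $E$ be the event that:

- $z\in\mathcal D$;
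- if $\ell<L$, then $1-3\gamma<\|z_{B_{\ell+1,j}}\|<1-\gamma$ for all $j$;
- the rest of $z$ has norm less than $\gamma$.

Choose $m$ large, using the law of large numbers, and then $\kappa$ small. The limiting probability of $E$ then exceeds $1-\beta/2$ for every $\ell$. Hence $\mathbb P(E)\ge1-\beta$ for all large $n$, uniformly over the models. On $E$, (C-Noise) holds and $\|z\|\le D$.

*Conclusion.* Suppose every model has an outcome in $E$ with $\|F(y)-\Delta^*\|^2\le P\lambda^2$. Use that outcome to define $z(\ell,\theta)$, and apply Lemma A.1 to $F(\lambda\,\cdot)/\lambda$. The final residual has norm at least the right side of (11) on some group.

However, $\|z(L,\theta)\|<\gamma$, so this residual has norm at most $\sqrt P+\gamma$. In the version with shrinkage, its norm on each group is at most $\alpha$. Either way (11) is contradicted. Some model therefore has squared error above $P\lambda^2$ on all of $E$, which proves property 3. ∎
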